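# Free-floating jointed mechanisms need hidden degrees of freedom to realize decoupled limbs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a free-floating mechanism whose links all have mass, two point feet connected by a chain of joints cannot be decoupled in the sense of Pace and Burden, in any coordinates, unless their contact normals are perpendicular. A jointed mechanism with hidden degrees of freedom can nevertheless reproduce a model with detached limbs exactly. For two or more limbs of bounded travel, with ideal holonomic transmissions allowed, the least number needed is one in the plane and three in space. With that many per limb, struts of limited stroke made from ordinary joints, gears and cams give outcomes that are differentiable along admissible trajectories on every smooth frictionless terrain.

## 1 Introduction

When two feet of a robot land at almost the same moment, its later state can depend abruptly on which lands first. Pace and Burden [PB17a] showed that the dependence becomes differentiable when the limbs are *decoupled*. This means that the mass matrix has one block for the body and one for each limb, that each block depends only on its own coordinates, and that limbs exchange forces only with the body.

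Their example suspends the feet by massless springs and dampers. Real feet are attached by links and joints, and links have mass. Still, a designer can redistribute inertia with counterweights, closed chains, gears and cams, and an analyst can change coordinates. We therefore ask: **can a mechanism that is held together by joints have decoupled limbs?**

For free-floating mechanisms with massive links and point feet, the answer has three parts.

1. It cannot, unless the contact normals are perpendicular. Decoupling forces the mechanism to come apart (Thm. 1).
2. It can imitate a model with detached limbs exactly, by using degrees of freedom that the model omits. With ideal transmissions and bounded travel, the least number is one in the plane and three in space, for any number $n\ge2$ of limbs (Thm. 2).
3. Over a limited stroke, the imitation can be built from ordinary parts. On any smooth frictionless terrain, the resulting robot has differentiable outcomes along admissible trajectories, whatever its hidden parts are doing initially (Thm. 3).

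### 1.1 Organization

Sec. 2 describes mechanisms and their dynamics, and Sec. 3 collects the conditions used in the theorems. Sec. 4 states the theorems with proof sketches. Sec. 5 discusses their scope, and Sec. 6 gives complete proofs.

### 1.2 Relation to prior work

Under suitable regularity conditions, orthogonal constraints give continuous outcomes [Bal00] and piecewise-differentiable outcomes [PB17b], and decoupled limbs give differentiable ones [PB17a]. These results take the mass matrix as given. Pace and Burden remark that conventional serial chains violate their hypothesis and that some other designs approximate it.

On the design side, Seghete and Murphey [SM14] tune a robot to be orthogonal at its impact configuration, and Youcef-Toumi and Asada [YA87] diagonalize the inertia of fixed-base arms in joint coordinates. Closest to our construction, Singh and Featherstone [SF20] relate a leg's mass distribution to the shock it transmits, and exhibit a leg that transmits none. Prop. 1 shows that an open revolute chain can do this only on a nowhere dense set of configurations. Our strut does it throughout its stroke. We know of no earlier version of Thms. 1 and 2 or of the strut.

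Several ingredients are borrowed. The obstructions adapt Wirtinger's inequality and the Gauss-equation argument that flat complex submanifolds of $\mathbb C^N$ are affine (cf. [Cal53]). Hidden motions go back to Hertz [Her94], and we eliminate them by Routh's method. The drums in the strut are inerters [Smi02]. The final step of Thm. 3 is a local form of [PB17a, Thm. 1], whose proof we include for completeness.

## 2 Mechanisms subject to unilateral constraints

All data are $C^\infty$. Let $E$ be either $\mathbb R^3$ or a plane through the origin of $\mathbb R^3$ (the sagittal plane). The group $SE(E)$ of rigid motions of $E$ acts on $\mathbb R^3$. We set
$$\kappa=\dim SO(E),$$
so that $\kappa=1$ in the plane and $\kappa=3$ in space.

**Definition 1 (mechanism).** A *link* is a finite, non-coplanar set of particles of positive mass that keep their mutual distances. A *mechanism* consists of finitely many links, with particles $x_1,\dots,x_N$ of masses $m_1,\dots,m_N$, together with an $SE(E)$-invariant embedded submanifold $Q\subset(\mathbb R^3)^N$ of allowed placements. Its mass matrix is the Riemannian metric induced on $Q$ by
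$$\langle X,Y\rangle=\sum_k m_k\,X_k\cdot Y_k .$$

**Remark 1.** Every solid body has the same mass, centroid and inertia tensor as some link. Invariance says that the mechanism floats freely when it is off the ground. Otherwise its holonomic constraints are arbitrary.

**Definition 2 (joints).** Fix two links and a configuration. Consider the velocities of the mechanism under which neither link rotates. The links are *joined* if, at every configuration, their relative velocities under these motions span at most a line. A mechanism is *jointed* if any two links are connected by a chain of joined links.

Revolute, prismatic, cylindrical, screw, universal and ball joints all join links.

A *foot* is a point fixed in a link, and $p_j:Q\to E$ denotes the projection of foot $j$ onto $E$. The foot is an affine combination of particles, so $p_j$ is the restriction of a linear map. A *terrain* is a list of functions $h_j:E\to\mathbb R$ with nonvanishing gradients. It imposes the constraints $a_j=h_j\circ p_j\ge0$, with unit *contact normals* $\nu_j=\nabla h_j/|\nabla h_j|$. Round feet are covered by offsetting the terrain.

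Given an effort $f:TQ\to T^*Q$, the frictionless dynamics are
$$\nabla_{\dot q}\dot q=f^\sharp+\sum_j\lambda_j\nabla a_j,\qquad a_j\ge0,\quad\lambda_j\ge0,\quad\lambda_ja_j=0. \tag{1}$$
At an impact, $\dot q$ jumps by a combination of the active gradients $\nabla a_j$, so that $\dot a_j^+=-\gamma_j\dot a_j^-$ for each active $j$. Here $\gamma_j\in[0,1]$ is a constant. We consider only piecewise smooth trajectories.

## 3 Assumptions

### 3.1 Decoupled feet and detached limbs

**Definition 3 (decoupled feet).** Suppose $a_1(q^*)=a_2(q^*)=0$. Feet 1 and 2 are *decoupled at $q^*$* if there are coordinates $(q',q'')$ near $q^*$ in which:

1. the mass matrix is $\operatorname{diag}(M'(q'),M''(q''))$;
2. the surface $a_1=0$ is described by an equation in $q'$ alone;
3. the surface $a_2=0$ is described by an equation in $q''$ alone.

This follows from [PB17a, Assump. 3] by taking $q'$ to be the coordinates of the first limb. It places no condition on forces.

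**Definition 4 (detached limbs).** A mechanism $B$ is *detached* if it is an invariant open subset of a product $B_0\times\dots\times B_n$ of mechanisms, with foot $j$ on $B_j$ for $1\le j\le n$. We call $B_0$ the *body* and the other factors *limbs*. It has *bounded travel* if its closure in the product is compact modulo translations.

The feet of a detached mechanism are decoupled on every terrain. For differentiability we also need the force condition of [PB17a].

**Assumption 1 (efforts coupled through the body).** The effort on limb $j$ depends only on the states of that limb and the body. The effort on the body is a sum of terms, each depending on the states of the body and at most one limb.

### 3.2 Hidden degrees of freedom

**Definition 5 (realization).** A mechanism $Q$ *realizes* a detached mechanism $B$ if there is a surjective, $SE(E)$-equivariant Riemannian submersion $\pi:Q\to B$ that preserves every foot position $p_j$. It has $\dim Q-\dim B$ *hidden degrees of freedom*. A state of $Q$ is *horizontal* if its velocity is orthogonal to the fiber of $\pi$. The effort on $Q$ is the pullback of the effort on $B$.

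**Remark 2.** Under a Riemannian submersion, gradients of pulled-back functions and covariant accelerations of horizontal curves are the horizontal lifts of their counterparts in the base [ONe66]. Horizontal lifts of trajectories of $B$ are therefore trajectories of $Q$, impacts included. From a horizontal state, such as rest, $Q$ moves exactly as the model $B$ predicts.

### 3.3 Admissible trajectories

In a realization the gradients $\nabla a_j$ are mutually orthogonal. Hence
$$\ddot a_j=\alpha_j+\lambda_j|\nabla a_j|^2,$$
where $\alpha_j$ is a smooth function of the state. Foot $j$ is *loaded* if $a_j=\dot a_j=0$ and $\alpha_j<0$.

**Definition 6 (admissible trajectory).** A trajectory is *admissible on $[0,t]$* if all feet start off the ground, and each foot is off the ground or loaded except at finitely many times in $(0,t)$. Each exceptional time for foot $j$ must be one of the following *events*.

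1. *Impact:* $\dot a_j^-<0$. If $\gamma_j=0$, we also require $\alpha_j^+\ne0$.
2. *Liftoff:* the foot was loaded just before, $\alpha_j=0$, and $\dot\alpha_j>0$. If other feet undergo impact at that time, the inequality must hold after any subset of those impacts.

This excludes grazing and Zeno behavior, but any number of events may coincide.

## 4 Decoupling through joints

**Theorem 1 (decoupled feet are not connected by joints).** Suppose feet 1 and 2 of a mechanism are decoupled at $q^*$, and that $\nu_1\cdot\nu_2\neq0$ there. Then no chain of joined links connects them.

Moreover, let $\Pi\subset E$ be a plane containing $\nu_1$ and $\nu_2$. Starting from $q^*$, foot 1 can be displaced relative to foot 2 by any small vector of $\Pi$, through a motion in which every link translates and joined links move together.

**Remark 3 (proof sketch).** Translation of the whole mechanism is a parallel vector field, and decoupling splits it into two parallel fields. Rotation acts on the space of parallel fields. The components of frequency one under this action turn out to be constant in $(\mathbb R^3)^N$, so they translate each link. Foot positions also have frequency one, so these components must account for moving one foot without the other.

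**Theorem 2 (the number of hidden degrees of freedom).** Let $B$ be a detached mechanism with $n\ge2$ limbs.

**(a)** Every jointed realization of $B$ has at least $\kappa$ hidden degrees of freedom.

**(b)** If $B$ has bounded travel, it has a jointed realization with exactly $\kappa$.

**Remark 4 (proof sketch).** With fewer than $\kappa$, some rigid rotation is horizontal, which forces equality in Wirtinger's inequality. For (b), we attach every link to one freely turning core and cancel the unwanted inertia with wheels mounted on the core.

The wheels in (b) are driven by ideal holonomic constraints, as Def. 1 permits. The next construction uses only ordinary transmissions. It also controls the non-horizontal states.

**Theorem 3 (differentiability with jointed limbs).** Let $B_0,\dots,B_n$ be jointed mechanisms, with foot $j$ on $B_j$. For each $j\ge1$ fix a point of the body, a point of limb $j$, and a length $\ell_j>0$. If $E$ is a plane, suppose these points stay in $E$ and their links turn only about the normal to $E$. Let $B$ be the detached mechanism on which the distance between the $j$th pair of points lies in $(2\ell_j,3\ell_j)$ for each $j$.

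**(a)** $B$ has a jointed realization $Q$ with $\kappa n$ hidden degrees of freedom. It is obtained by lightening the links that carry these points and connecting each pair by a strut. The struts use only revolute, prismatic and ball joints, gears and cams, and every part has mass.

**(b)** Under Assump. 1, on any terrain, the state of $Q$ at time $t$ is a $C^1$ function of the initial state near every state whose trajectory is admissible on $[0,t]$. The initial state need not be horizontal.

**Remark 5 (proof sketch).** The strut is a telescope whose ends respond to forces as two free particles would. Inerters correct its axial inertia. A centrifugal governor, geared to a hidden flywheel, corrects its transverse inertia. Impacts do not change the hidden momenta, so the hidden variables can be treated as part of the body's state.

## 5 Discussion

### 5.1 Implications for design

On level ground, no arrangement of masses and holonomic transmissions makes a jointed free-floating robot with two or more point feet satisfy the hypothesis of [PB17a]. The conclusion of [PB17a] is nevertheless attainable, by Thm. 3. Thus decoupling is not necessary even for differentiability on all terrains at once.

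Both of our constructions preserve the model's total mass and the projection of its centroid onto $E$. Uniform gravity along $E$ is therefore a pulled-back effort, as Def. 5 requires.

### 5.2 Hypotheses of Theorem 1

None of the following hypotheses can be dropped.

- *Non-perpendicular normals.* A ball touching a floor and a vertical wall has decoupled contacts.
- *Free floating.* Fingers on a fixed palm are decoupled.
- *Massive links.* Point masses carried by massless legs are decoupled.
- *Point or round feet.* Take one planar link of mass $m$, centroid height $z$, angle $\theta$ and moment of inertia $m\beta^2$. Give it two rockers shaped as involutes of a circle of radius $\beta$, so that the gaps above level ground are $a_\pm=z-r_0\mp\beta\theta$. Then
$$m\dot z^2+m\beta^2\dot\theta^2=\tfrac m2(\dot a_+^2+\dot a_-^2),$$
so this single rigid body has decoupled contacts.

### 5.3 Revolute linkages

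Trees of revolute and ball joints cannot replace the strut, even over a small range of motion.

**Proposition 1 (compact analytic mechanisms transmit shock).** Let $Q$ be a connected real-analytic mechanism that is compact modulo translations. Let $p_1,p_2$ be the projections onto $E$ of any two points of its links, and let $\nu_1,\nu_2\in E$ satisfy $\nu_1\cdot\nu_2\ne0$. Then
$$\langle\nabla(\nu_1\cdot p_1),\nabla(\nu_2\cdot p_2)\rangle\ne0$$
on an open dense subset of $Q$.

*Proof.* Let $m$ be the total mass and $c$ the projection of the centroid. The function $\nu_1\cdot(p_1-c)$ is invariant under translations, so it attains a maximum. At the maximum, $\nabla(\nu_1\cdot p_1)$ is translation by $\nu_1/m$, and the inner product equals $\nu_1\cdot\nu_2/m$. A nonzero analytic function on a connected manifold has a nowhere dense zero set. ∎

This inner product is the velocity change at one point caused by a unit impulse at the other. For two distinct feet of a realization it vanishes identically. We do not know whether closed revolute chains with singular configuration spaces can realize detached limbs.

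### 5.4 Size and stroke

The strut is an existence result. Its flywheels are wider than the strut is long, and we ignore interference between parts. We have not optimized its stroke. Nor have we determined whether the minimum in Thm. 2 can be attained with ordinary transmissions alone.

## 6 Appendix: Proofs

### 6.1 Quarter turns

Given a plane $\Pi\subset E$, let $\Omega$ be the linear map of $\mathbb R^3$ that turns $\Pi$ through a right angle and annihilates $\Pi^\perp$. Let it act on each particle. It is skew for the mass inner product, and $|\Omega X|\le|X|$, with equality exactly when $X\in\Pi^N$.

By invariance, $K(q)=\Omega q$ is a Killing field on $Q$, and $T_v=(v,\dots,v)$ is a parallel field for each $v\in E$.

**Lemma 1 (quarter turns).** Suppose $X\in\Pi^N$, and both $X$ and $\Omega X$ are tangent to $Q$ at $q$. Then $X$ translates each link and gives joined links the same velocity.

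*Proof.* On a link, $X_k=b+Sx_k$ with $S$ skew. The particles are not coplanar, so the range of $S$ lies in $\Pi$. Hence $S=s\Omega$ for a scalar $s$. Since $\Omega X$ is also a rigid velocity of the link, $\Omega S=s\Omega^2$ is skew, and so $s=0$.

If two joined links have relative velocity $u\in\Pi$ under $X$, they have relative velocity $\Omega u$ under $\Omega X$. These vectors span at most a line, so $u=0$. ∎

### 6.2 Proof of Theorem 1

Fix the normals $\nu_j$ at $q^*$ and put $\eta_j=\nu_j\cdot p_j$. We work on a small connected neighborhood of $q^*$. Let $D'$ and $D''$ be the distributions spanned by the $q'$ and $q''$ directions. They are orthogonal and parallel.

**1. The function $\eta_1$ is constant along $D''$, and $\eta_2$ is constant along $D'$.**

For a section $Y$ of $D''$ we have $[T_v,Y]=\nabla_{T_v}Y\in D''$. Small translations therefore preserve $D''$. They also preserve $d\eta_1$.

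Any $q$ near $q^*$ can be translated so that $p_1$ takes the value $p_1(q^*)$. At the translated point $a_1=0$, and $da_1$ is a nonzero multiple of $d\eta_1$. By Def. 3, $d\eta_1$ annihilates $D''$ there, hence also at $q$. The argument for $\eta_2$ is the same.

**2. Rotation acts on parallel fields.**

Let $\mathcal P$ be the finite-dimensional space of parallel vector fields. Their inner products are constant. Define
$$AU=[U,K]=\nabla_UK .$$
Since $K$ is Killing, $A$ is a skew operator on $\mathcal P$. Pointwise, $AU$ is the tangential projection of $\Omega U$.

Put $\mathcal W=\ker(A^2+1)$. This space is $A$-invariant and contains $T_v$ for $v\in\Pi$. For $W\in\mathcal W$,
$$|W|=|AW|\le|\Omega W|\le|W| .$$
Thus $W$ takes values in $\Pi^N$, and $\Omega W=AW\in\mathcal W$. In particular, Lemma 1 applies to $W$.

**3. Every $W\in\mathcal W$ is constant in $(\mathbb R^3)^N$.**

Let $\mathrm{II}$ be the second fundamental form of $Q$. Since $W$ is parallel, its ambient derivative along a tangent vector $Y$ is $\mathrm{II}(Y,W)$. The same holds for $\Omega W$, so
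$$\mathrm{II}(Y,\Omega W)=\Omega\,\mathrm{II}(Y,W).$$
Write $V=\mathrm{II}(W,W)\in\Pi^N$. Then $\mathrm{II}(W,\Omega W)=\Omega V$ and $\mathrm{II}(\Omega W,\Omega W)=-V$.

The curvature tensor annihilates a parallel field, so the Gauss equation gives
$$\langle V,\mathrm{II}(Y,Y)\rangle=|\mathrm{II}(W,Y)|^2 .$$
Taking $Y=\Omega W$ yields $-|V|^2=|V|^2$, so $V=0$. The same equation then gives $\mathrm{II}(W,Y)=0$ for all $Y$, and $W$ is constant.

Since $\eta_j$ is linear, the derivative $W\eta_j$ is constant too. Define $Z_j\in\mathcal W$ by requiring $\langle Z_j,W\rangle=W\eta_j$ for all $W\in\mathcal W$.

**4. If $U\in\mathcal P$ and $U\eta_j$ is constant, then $U\eta_j=\langle Z_j,U\rangle$.**

Because $\nu_j\in\Pi$, we have $K^2\eta_j=-\eta_j$. Hence $\eta_j=\eta_++\eta_-$, where $K\eta_\pm=\pm i\eta_\pm$. Decompose $U=\sum_\lambda U_\lambda$ over $\mathbb C$, with $AU_\lambda=i\lambda U_\lambda$. Then
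$$K(U_\lambda\eta_\pm)=i(\pm1-\lambda)\,U_\lambda\eta_\pm .$$
Eigenfunctions of $K$ with distinct eigenvalues are linearly independent, and constants have eigenvalue zero. Therefore
$$U\eta_j=U_1\eta_++U_{-1}\eta_- .$$

The orthogonal projection of $U$ onto $\mathcal W$ is $\widehat U=U_1+U_{-1}$. By Step 3, $\widehat U\eta_j$ is constant, so it is given by the same formula. Thus
$$U\eta_j=\widehat U\eta_j=\langle Z_j,\widehat U\rangle=\langle Z_j,U\rangle .$$

**5. The fields $Z_1$ and $Z_2$ are orthogonal.**

Let $Z_j'\in\mathcal P$ be the $D'$-component of $Z_j$. By Step 1, $Z_2'\eta_1$ equals the constant $Z_2\eta_1$, and $Z_1'\eta_2=0$. Applying Step 4 twice gives
$$\langle Z_1,Z_2\rangle=Z_2'\eta_1=\langle Z_1,Z_2'\rangle=\langle Z_1',Z_2\rangle=Z_1'\eta_2=0 .$$

**6. Some $W\in\mathcal W$ moves the feet differently.**

Suppose instead that every $W\in\mathcal W$ gives both feet the same velocity $LW\in\Pi$. The linear map $L:\mathcal W\to\Pi$ is onto, because $LT_v=v$, and it commutes with $\Omega$. Hence $LL^*$ is a positive definite symmetric map of $\Pi$ that commutes with a quarter turn. It must be a scalar $\beta>0$. Since $Z_j=L^*\nu_j$,
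$$\langle Z_1,Z_2\rangle=\beta\,\nu_1\cdot\nu_2\ne0,$$
which contradicts Step 5.

So some $W\in\mathcal W$ gives the feet a relative velocity $u\ne0$. By Lemma 1, no chain of joined links connects them. The constant fields $W$ and $\Omega W$ are tangent to $Q$, so $q^*+sW+t\Omega W\in Q$ for small $s,t$. This motion produces the relative displacement $su+t\Omega u$, as claimed. ∎

### 6.3 Proof of Theorem 2(a)

Suppose a jointed realization $Q$ has fewer than $\kappa$ hidden degrees of freedom, and fix $q\in Q$. The linear map that sends an element of $\mathfrak{so}(E)$ to the vertical part of its velocity at $q$ has a nonzero kernel. After scaling, an element of the kernel is the map $\Omega$ of some plane $\Pi\subset E$. The corresponding field $K$ is horizontal at $q$.

Choose a unit vector $u\in\Pi$ and put $v=\Omega u$. On $B$, consider the two fields that translate limb 1 by $u$ and by $v$ and leave everything else fixed. Let $X$ and $Y$ be their horizontal lifts. If $m$ is the mass of limb 1, then $|X|^2=|Y|^2=m$. The fields on $B$ commute, so $[X,Y]$ is vertical.

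On $B$, define $c_u=\sum m_k\,u\cdot x_k$, summing over limb 1, and define $c_v$ likewise. Equivariance gives
$$\langle K,Y\rangle=c_u\circ\pi,\qquad\langle K,X\rangle=-c_v\circ\pi .$$
The ambient derivative of $K$ is $\Omega$. Therefore, at $q$,
$$2\langle\Omega X,Y\rangle=X\langle K,Y\rangle-Y\langle K,X\rangle-\langle K,[X,Y]\rangle=2m .$$

Equality thus holds throughout $\langle\Omega X,Y\rangle\le|\Omega X||Y|\le|X||Y|$. It follows that $X\in\Pi^N$ and $\Omega X=Y$ at $q$. By Lemma 1, $X$ gives all links of $Q$ the same velocity. But it gives foot 1 the velocity $u$ and foot 2 the velocity $0$, a contradiction. ∎

### 6.4 Proof of Theorem 2(b)

Let $m$ be the total mass of $B$ and $c$ the projection of its centroid onto $E$. Write a configuration as the translate by $c$ of a configuration $y\in O=\{c=0\}$. Then $B=E\times O$, with metric $m|\dot c|^2+g(\dot y)$. By bounded travel, $O$ has compact closure among the centered configurations of the product.

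We build $Q$ with configurations $(c,y,R)\in E\times O\times SO(E)$, and let $\pi$ forget $R$. Write $\omega$ for the angular velocity of $R$.

**1. Attach all links to a core.**

Halve the masses of all particles of $B$. Add a core with centroid $c$, orientation $R$ and isotropic moment of inertia $\Lambda$.

For each link of $B$, choose a point fixed in it, with position $c+o(y)$. Add six carriages with orientation $R$ and centroids
$$c\pm R\,\mathrm{pr}_iR^{-1}o(y),\qquad i=1,2,3,$$
where $\mathrm{pr}_i$ projects onto the first $i$ coordinate axes. Each carriage slides on its predecessor along $Re_i$, the predecessor for $i=1$ being the core. The last carriage with a plus sign meets the link in a ball joint. The mechanism is therefore jointed.

Give each carriage mass $\varepsilon$ and isotropic moment $\varepsilon$. For small $\varepsilon$, we can choose the mass of the core so that the total mass is $m$. The carriages are balanced about $c$, so the metric is
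$$m|\dot c|^2+\tfrac12g(\dot y)+\varepsilon\Gamma+\Lambda|\omega|^2. \tag{2}$$
Here $\Gamma$ is a nonnegative quadratic form in $(\dot y,\omega)$. It is independent of $\varepsilon$ and $\Lambda$, and is smooth up to the closure of $O$.

**2. Compute the correction.**

Put $s=R^{-1}y\in O$. We seek a Riemannian metric $\sigma$ on $O$ such that adding $\sigma(\dot s)$ to (2) makes $\pi$ a Riemannian submersion. By invariance, it suffices to check this where $R$ is the identity. There $\dot y=\dot s+H\omega$, where $H$ is the infinitesimal rotation action at $y$.

In the variables $(\dot s,\omega)$, write the last three terms of (2) as the block matrix
$$\begin{pmatrix}P&S\\S^\top&I\end{pmatrix}.$$
The blocks $P=\tfrac12g+\varepsilon\Gamma_{ss}$ and $S$ do not depend on $\Lambda$, while $I\ge\Lambda$. Put
$$\widehat\omega=\omega+I^{-1}S^\top\dot s,\qquad\widehat P=P-SI^{-1}S^\top,\qquad C=1-HI^{-1}S^\top .$$

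In the variables $(\dot s,\widehat\omega)$, the corrected metric is $\operatorname{diag}(\widehat P+\sigma,I)$, and $\dot y=C\dot s+H\widehat\omega$. So $\pi$ is a Riemannian submersion exactly when
$$C(\widehat P+\sigma)^{-1}C^\top+HI^{-1}H^\top=g^{-1}.$$
For large $\Lambda$ this has the smooth solution
$$\sigma=C^\top\big(g^{-1}-HI^{-1}H^\top\big)^{-1}C-\widehat P .$$
As $\Lambda\to\infty$, it converges uniformly on $O$ to $\tfrac12g-\varepsilon\Gamma_{ss}$. Choosing $\varepsilon$ small and then $\Lambda$ large makes $\sigma$ positive definite.

**3. Supply the correction with wheels.**

Nash's theorem [Nas56] says that every smooth Riemannian manifold embeds smoothly and isometrically in a Euclidean space. Hence $\sigma=\sum_{l=1}^L dw_l^2$ for some smooth functions $w_l$ on $O$.

For each $l$, mount two wheels with centroid $c$ and isotropic moment $\delta$ on an axle of the core. Constrain their angles relative to the core to be $\pm w_l(s)/\sqrt{2\delta}$. The pair contributes $2\delta|\omega|^2+\dot w_l^2$ to the metric, besides its translational term.

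Take $\delta$ and the wheel masses small. Deduct $2L\delta$ from the core's moment, and the wheel masses from its mass. The net addition to (2) is then $\sigma(\dot s)$. The resulting mechanism is jointed and realizes $B$ with $\kappa$ hidden degrees of freedom. ∎

### 6.5 Proof of Theorem 3(a)

We first build a spatial strut of total mass 1 and half-length $\rho\in(1,\tfrac32)$.

**1. Parts.**

A housing has centroid $c$ and orientation $R$. Its axes are $e_1,e_2,e_3$, and its angular velocity in these axes is $\omega$. The other coordinates are $\rho$ and two angles $\chi_2,\chi_3$. Let $k$ be a large integer and put $\varepsilon=k^{-2}$. The functions $r>0$ and $\psi$, with $\psi'>0$, are chosen in Step 3.

| Links | Centroid in the housing frame | Rotation relative to the housing |
|---|---|---|
| two rods | $\pm\rho e_1$ | none |
| two drums | $0$ | $\pm\psi(\rho)$ about $e_1$ |
| flywheel $i$, for $i=2,3$ | $0$ | $\chi_i$ about $e_i$ |
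| two rotors for each flywheel $i$ | $0$ | $\pm k\chi_i$ about $e_1$ |
| three sliders on each rotor | at radius $r(\rho)$ in $e_1^\perp$, $120^\circ$ apart, turning with the rotor | that of the rotor |

The rods slide in the housing, and the drums, flywheels and rotors turn on it. Pins on both rods run in grooves on the drums. Since $\psi'>0$, this also keeps the rods symmetric. Bevel gears connect each flywheel to its rotors. The sliders run on radial guides and follow a cam, which is a surface of revolution fixed to one rod.

The ends of the strut are the points $b_\pm=c\pm\rho Re_1$ of the rods.

Each rod has mass $\varepsilon$ and each slider has mass $\varepsilon/6$. The other links share the remaining mass $1-4\varepsilon$ in any positive proportions. Each flywheel has axial moment $J=\tfrac85$ and transverse moments $\tfrac9{10}$. These satisfy the strict triangle inequalities, so they are the moments of a link. Each of the other 21 links has isotropic moment $\varepsilon^2$ about its centroid.

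**2. Kinetic energy.**

The centroid of the strut is $c$. We compute twice the kinetic energy relative to $c$.

The centroids of the rods contribute $2\varepsilon\big(\dot\rho^2+\rho^2(\omega_2^2+\omega_3^2)\big)$.

For three unit vectors $u$ equally spaced in $e_1^\perp$, the mean of $|w\times u|^2$ is $w_1^2+\tfrac12(w_2^2+w_3^2)$. Apply this with $w=\omega\pm k\dot\chi_ie_1$. The centroids of the six sliders belonging to flywheel $i$ contribute
$$\varepsilon\Big(r'^2\dot\rho^2+r^2\big(\omega_1^2+k^2\dot\chi_i^2+\tfrac12(\omega_2^2+\omega_3^2)\big)\Big).$$

Cross terms cancel between counter-rotating links, so the spins of the 21 isotropic links contribute
$$21\varepsilon^2|\omega|^2+2\varepsilon^2\psi'^2\dot\rho^2+8\varepsilon(\dot\chi_2^2+\dot\chi_3^2).$$

Adding the flywheels, the metric is
$$|\dot c|^2+\beta\dot\rho^2+I_1\omega_1^2+\sum_{i=2,3}\Big(I\omega_i^2+J(\omega_i+\dot\chi_i)^2+G\dot\chi_i^2\Big), \tag{3}$$
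where
$$\begin{aligned}
\beta&=2\varepsilon+2\varepsilon r'^2+2\varepsilon^2\psi'^2, & G&=r^2+8\varepsilon,\\
I&=\tfrac9{10}+2\varepsilon\rho^2+\varepsilon r^2+21\varepsilon^2, & I_1&=\tfrac95+2\varepsilon r^2+21\varepsilon^2 .
\end{aligned}$$
With $\zeta_i=J\omega_i+(J+G)\dot\chi_i$, the $i$th summand in (3) equals
$$\Big(I+\frac{JG}{J+G}\Big)\omega_i^2+\frac{\zeta_i^2}{J+G}.$$

**3. Cam profiles.**

We choose $r$ and $\psi$ so that
$$I+\frac{JG}{J+G}=\rho^2,\qquad\beta=1. \tag{4}$$
At $\varepsilon=0$, the first equation has the solution
$$r^2=\frac85\cdot\frac{\rho^2-9/10}{5/2-\rho^2},$$
which is positive on $[1,\tfrac32]$. The left side of that equation has positive derivative in $r>0$. By the implicit function theorem, for small $\varepsilon$ it has a smooth positive solution on $[1,\tfrac32]$, with $r'$ bounded independently of $\varepsilon$.

For large $k$ we therefore have $1-2\varepsilon-2\varepsilon r'^2>0$. The second equation then determines a smooth $\psi'>0$.

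Since $|\frac d{dt}(\rho Re_1)|^2=\dot\rho^2+\rho^2(\omega_2^2+\omega_3^2)$, equations (4) turn (3) into
$$\tfrac12|\dot b_+|^2+\tfrac12|\dot b_-|^2+I_1\omega_1^2+\frac{\zeta_2^2+\zeta_3^2}{J+G}. \tag{5}$$
The quantities $(\dot b_+,\dot b_-,\omega_1,\zeta_2,\zeta_3)$ are linear coordinates on each tangent space. Thus $(b_+,b_-)$ is a Riemannian submersion onto two free particles of mass $\tfrac12$, at distance between 2 and 3, with three-dimensional fibers.

If $E$ is a plane, keep $c$ in $E$ and $Re_3$ normal to $E$, and lock $\chi_2$. Then $\omega_1=\zeta_2=0$ in (5), and the fibers are one-dimensional.

**4. Assembly.**

The kinetic energy of a link depends only on its moment matrix $\sum m_k(x_k,1)(x_k,1)^\top$, computed in the link's frame. The matrices that occur are exactly the positive definite ones. We may therefore subtract a small point mass $m_*$ at each of the $2n$ chosen points, and what remains of each link is again a link.

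For each $j$, scale a strut to total mass $2m_*$ and multiply its lengths by $\ell_j$. Attach its ends to the $j$th pair of points with ball joints, or with revolute joints in the planar case.

The first two terms of (5) restore the subtracted masses. The metric of the assembly is thus the metric of $B$ plus, for each strut, a positive definite form in $\kappa$ complementary velocities. Forgetting the struts is the required Riemannian submersion, and the assembly is jointed. ∎

### 6.6 Proof of Theorem 3(b)

**1. Elimination of the hidden accelerations.**

Take local coordinates $q_i$ on $B_i$, and fiber coordinates $s_j\in\mathbb R^\kappa$ for strut $j$. By (5), the kinetic energy is
$$\tfrac12\sum_{i=0}^n\dot q_i^\top M_i(q_i)\dot q_i+\sum_{j=1}^n\mathcal T_j,$$
where
$$\mathcal T_j=\tfrac12\xi_j^\top H_j\xi_j,\qquad\xi_j=\dot s_j+A_j\binom{\dot q_0}{\dot q_j}.$$
The matrices $H_j>0$ and $A_j$ depend only on $(q_0,q_j,s_j)$. Write $y_i=(q_i,\dot q_i)$, and let $\mu_j=H_j\xi_j$ be the momentum conjugate to $s_j$.

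Efforts, reactions and impulses are pulled back from $B$, so they have no $s_j$-component. Hence $\mu_j$ never jumps, and $\dot\mu_j=\partial\mathcal T_j/\partial s_j$. Both $\dot\mu_j$ and $\dot s_j$ are functions of $(y_0,y_j,s_j,\mu_j)$.

The contribution of $\mathcal T_j$ to Lagrange's equations for $(q_0,q_j)$ is
$$\frac d{dt}(A_j^\top\mu_j)-\frac{\partial\mathcal T_j}{\partial(q_0,q_j)} .$$
This is a function of the same variables, and it contains no accelerations. Also, $A_j^\top\mu_j$ does not jump, so the $\dot q_i$ obey the impact law of $B$.

With $z=(y_0,s,\mu)$, the dynamics take the form
$$\dot z=g_0(z)+\sum_jg_j(z,y_j),\qquad\dot y_j=F_j(z,y_j). \tag{6}$$
Here $F_j$ is one of two smooth fields. It has $\lambda_j=0$ when foot $j$ is off the ground, and $\lambda_j=-\alpha_j/|\nabla a_j|^2$ when it is loaded. The function $\alpha_j$ depends only on $(z,y_j)$. An impact of foot $j$ applies a smooth map $\Delta_j$ to $y_j$ and changes nothing else.

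This is the structure used in [PB17a]. The remaining steps give a local version of their argument.

**2. Persistence of events.**

An event of foot $j$ occurs when $a_j$ reaches zero (impact) or $\alpha_j$ reaches zero (liftoff). These functions are continuous through the events of other feet. By Def. 6, the relevant function crosses zero at a nonzero rate of fixed sign, whatever the order of coincident events. The strict inequalities there also determine the foot's next mode.

Consequently, nearby initial states have admissible trajectories with the same events for each foot. The event times change by at most a constant times the size of the perturbation.

**3. Differentiability.**

Shift an event time of the reference trajectory to $0$. Let $\delta=(\delta z,\delta y)$ be the perturbation at time $0$ obtained by continuing the perturbed trajectory with the pre-event fields. Let $\delta^+$ be the one obtained by continuing it backward with the post-event fields.

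Let $\tau_j=O(|\delta|)$ be the perturbed event times, with $\tau_j=0$ for feet that have no event. Write $g_j^\pm$ and $F_j^\pm$ for the one-sided reference values.

On a time window of length $O(|\delta|)$, the variable $z$ stays within $O(|\delta|)$ of its reference value. Likewise $y_j$ stays within $O(|\delta|)$ of $y_j^-$ before $\tau_j$, and of $y_j^+$ afterward. Integrating (6) gives, up to $O(|\delta|^2)$,
$$\delta z^+=\delta z+\sum_j\tau_j(g_j^--g_j^+),\qquad\delta y_j^+=D\Delta_j(\delta y_j+\tau_jF_j^-)-\tau_jF_j^+ .$$

For a foot with no impact, $\Delta_j$ is replaced by the identity and the one-sided values agree, since $\lambda_j=0$ at a liftoff. Its $\tau_j$ therefore drops out. For a foot with an impact,
$$\tau_j=-Da_j\,\delta q_j/\dot a_j^-+O(|\delta|^2).$$
Hence
$$\delta^+=\Big(\prod_jS_j\Big)\delta+O(|\delta|^2),$$
with one matrix $S_j$ for each impact. The matrix $S_j$ changes only $\delta y_j$ and $\delta z$, and changes them by linear functions of $\delta y_j$. These matrices therefore commute. Composing with the smooth flows between event times proves differentiability.

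**4. Continuity of the derivative.**

Step 3 also applies to nearby trajectories. There, a group of coincident events contributes matrices close to the $S_j$, in some order, separated by derivatives of smooth flows over short times. As the initial state approaches the reference state, those flow derivatives tend to the identity. Since the $S_j$ commute, every order has the same limit.

The derivative is thus continuous at the reference state. Every nearby trajectory is admissible, so the same argument gives continuity throughout a neighborhood. ∎
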